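\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bY}{{\bf Y}}
\newenvironment{pf}{\par\smallskip\noindent{\it Proof:}\ }{\hfill\rule{1.3ex}{1.3ex}\par\smallskip}

\title{A Short Proof of the Single-Edge Condition for the Double Unicast Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider two unicast sessions in a directed acyclic network with
unit-capacity edges, where each source has a path to its own terminal.
Shenvi and Dey showed that the rate-pair $(1,1)$ is achievable unless a
single edge disconnects both sessions and one of the two cross pairs.
They also showed that XOR coding suffices when there is no such edge, and
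that the capacity region is $r_1+r_2\leq 1$ when there is one. We give a
short, self-contained proof of the whole theorem. The earliest bottleneck
of each terminal is assigned the symbol which that terminal wants, and the
other edges are labelled with $x_1$, $x_2$ or $x_1+x_2$ in one greedy pass.
The proof needs no classification of subnetworks, no large field, and no
max-flow theorem.
\end{abstract}

\section{Introduction}\label{section:Introduction}
Network coding for a single multicast session rests on a few clean
results. The min-cut bound is achievable~\cite{ahlswede}, linear codes
achieve it~\cite{li}, and such codes can be built greedily, one edge at a
time~\cite{jaggi}. No comparable theory is available for several sessions.
At general rates, two unicast sessions are already as hard as any number of
them~\cite{kamath}.

Two sessions of unit rate in a directed acyclic network are an exception.
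Wang and Shroff~\cite{wang1,wang2} characterized their feasibility by the
overlaps among certain paths, and related this to the network sharing
bound~\cite{yan}. Shenvi and Dey~\cite{shenvi} gave a criterion that
involves only one edge and holds for vector codes as well. The difficult
half of their theorem is the construction of a code, which they obtain
through nested cases ending in disjoint paths, a butterfly, or a grail with
any number of handles. Cai, Letaief, Fan and Feng~\cite{cai} splice paths to
show that every solvable network contains one of four fixed networks. Song,
Cai, Feng and Yuen~\cite{song} treat the more general case of two unit-rate
multicast sessions. They contract the network to a region graph, code on
that graph, and bound the field size by a further study of minimal region
graphs. Fahim and Cadambe~\cite{fahim} give an algebraic proof for the
special case in which one terminal knows the unwanted message.

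In this paper, we prove the theorem of Shenvi and Dey by writing down the
code directly. We fix the symbols on two bottleneck edges and then visit
the other edges in topological order. Whenever an edge has a choice among
$x_1$, $x_2$ and $x_1+x_2$, each terminal rules out at most one of the
three. Compared with the proofs above, this has three advantages:
(i)~one rule covers all networks, so no subnetworks have to be found or
classified, (ii)~no paths are spliced and no contracted or minimal network
is formed, and (iii)~the code is an XOR code from the outset.

The ingredients have precedents. Our bottlenecks are the edge version of
the critical nodes of Wang, Kamath and Tse~\cite{wkt}, who trace them to
the ``reset'' edges of Wang and Shroff. They also correspond to the leaders
of the sink regions in~\cite{song}, and Ramamoorthy~\cite{ramamoorthy}
decodes at similar points in order to deliver a sum. The greedy choice is
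adapted from the multicast algorithm of Jaggi et al.~\cite{jaggi}, and the
view of a two-source code as a colouring is from Fragouli and
Soljanin~\cite{fragouli}. The upper bound is the usual network sharing
argument~\cite{yan,shenvi,kamath}. Our contribution is the observation
that, once the two bottlenecks are labelled \emph{in advance}, the greedy
choice does all the remaining work. No result of these papers is assumed.

Section~\ref{section:Terminology} fixes the model, and
Section~\ref{section:Results} states the theorem. The proof is in
Section~\ref{section:proof}, and Section~\ref{section:conclusion} concludes.

\section{Notations and Terminology}\label{section:Terminology}
The network is a finite directed acyclic graph $G$, possibly with parallel
edges, with sources $s_1,s_2$ and terminals $t_1,t_2$. Each edge carries one
symbol per use from a finite alphabet $\cA$ with $|\cA|\geq 2$, which we
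identify with the integers modulo $|\cA|$. We assume that $G$ has an
$(s_1,t_1)$ path and an $(s_2,t_2)$ path. An edge \emph{disconnects} a pair
$(u,v)$ if it lies on every $(u,v)$ path.

For $i=1,2$, we attach an imaginary edge $a_i$ from a new node to $s_i$,
and an imaginary edge $c_i$ from $t_i$ to another new node. A \emph{route}
to an edge $e$ is a path whose first edge is $a_1$ or $a_2$ and whose last
edge is $e$. Edges with no route can carry only constants, and we discard
them. The \emph{parents} of $e$ are the edges entering $tail(e)$, so every
edge other than $a_1,a_2$ has a parent. We fix an order of the edges in
which $a_1,a_2$ come first and each edge comes after its parents. The words
``earlier'' and ``later'' refer to this order.

In a code of length $n$ and rate-pair $(r_1,r_2)$, where $nr_1$ and $nr_2$
are nonnegative integers, $a_i$ carries a message $\bx_i\in\cA^{nr_i}$.
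Every other edge carries an arbitrary function of what its parents carry,
with values in $\cA^n$ if it is an edge of $G$. We write $\bY_e$ for the
content of an edge $e$. The rate-pair is \emph{achievable} if some code has
$\bY_{c_1}=\bx_1$ and $\bY_{c_2}=\bx_2$ for all messages. The
\emph{capacity region} is the closure of the set of achievable rate-pairs,
and the \emph{symmetric capacity} is the largest $r$ with $(r,r)$ in it.
As in~\cite{shenvi}, an \emph{XOR code} is a code of length one in which
nodes only forward, add and subtract symbols.

\section{Main Results}\label{section:Results}
Call an edge of $G$ \emph{blocking} if it disconnects $(s_1,t_1)$,
$(s_2,t_2)$, and at least one of the cross pairs $(s_1,t_2)$, $(s_2,t_1)$.

\begin{theorem}[Shenvi and Dey~\cite{shenvi}]\label{theorem:main}
Let $G$ be a directed acyclic network with unit-capacity edges in which
$(s_1,t_1)$ and $(s_2,t_2)$ are connected. The rate-pair $(1,1)$ fails to be
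achievable if and only if $G$ has a blocking edge. More precisely:

(i) If no edge is blocking, an XOR code achieves $(1,1)$.

(ii) If some edge is blocking, the capacity region is
$\{(r_1,r_2): r_1,r_2\geq 0,\ r_1+r_2\leq 1\}$.
\end{theorem}

A session with no path has rate zero, so the following is immediate.

\begin{corollary}[\cite{shenvi}]
In a directed acyclic double-unicast network with unit-capacity edges, a
symmetric capacity smaller than $1$ equals $0$ or $1/2$.
\end{corollary}

\section{Proof of Theorem \ref{theorem:main}}\label{section:proof}
Both directions use the standard property of a cut.

\begin{claim}\label{claim:cut}
If every route to $e$ meets a set $F$ of edges, then in any code $\bY_e$ is
a function of $(\bY_f)_{f\in F}$.
\end{claim}
\begin{pf}
This is clear if $e\in F$. Otherwise $e\neq a_1,a_2$, and every route to a
parent of $e$ meets $F$. The claim follows by induction along the order of
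the edges.
\end{pf}

\subsection{Proof of necessity}
Suppose that no edge is blocking. We construct an XOR code for the source
symbols $x_1,x_2\in\cA$. Throughout, $\{i,j\}=\{1,2\}$.

Let the \emph{bottleneck} $b_i$ be the earliest edge that lies on every
route to $c_i$. It exists because $c_i$ is such an edge.

\begin{claim}\label{claim:routes}
(i) Each edge earlier than $b_i$ is avoided by some route to $b_i$.
(ii) Some route $P_i$ to $b_i$ starts with $a_i$ and avoids $a_j$ and $b_j$.
\end{claim}
\begin{pf}
Every route to $c_i$ passes through $b_i$, so it is enough to find such
routes to $c_i$. Part (i) then holds by the choice of $b_i$. For (ii), if
$b_j$ is an edge of $G$, it disconnects $(s_j,t_j)$ and $(s_i,t_j)$. As it
is not blocking, some $(s_i,t_i)$ path avoids it. If $b_j$ is imaginary, it
is $a_j$ or $c_j$, since it lies on a path from $a_j$ to $c_j$. In that case
take any $(s_i,t_i)$ path. Extending the chosen path by $a_i$ and $c_i$
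gives the required route.
\end{pf}

We now give each edge one of the three \emph{labels}
\[
x_1,\qquad x_2,\qquad x_1+x_2 .
\]
Any two of these yield the third by one addition or subtraction.

{\bf Step 1:} Label $a_i$ and $b_i$ with $x_i$, for $i=1,2$, and call these
edges \emph{preset}. By Claim~\ref{claim:routes}(ii), no edge gets both
labels.

{\bf Step 2:} Visit the remaining edges in order. When $e$ is visited, its
parents are already labelled.
\begin{itemize}
\item If they all have the same label, give that label to $e$ and call $e$
a \emph{forwarding} edge.
\item Otherwise call $e$ a \emph{coding} edge. For each $i$ such that $e$ is
earlier than $b_i$, choose a route $R_i(e)$ to $b_i$ that avoids $e$, by
Claim~\ref{claim:routes}(i). Let $f_i(e)$ be the last already labelled edge
before $b_i$ on this route. (There is one, since the route starts with a
preset edge earlier than $e$.) Give $e$ a label different from those of the
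at most two edges $f_i(e)$.
\end{itemize}

The label of a forwarding or coding edge can be computed from the labels of
its parents. We check that the same holds for the bottlenecks.

\begin{claim}\label{claim:decode}
If $b_i\neq a_i$, then $b_i$ has a parent labelled $x_i$ or two parents with
different labels.
\end{claim}
\begin{pf}
Say that an edge $g\neq b_i$ \emph{feeds} $b_i$ if there is a path starting
with $g$ and ending with $b_i$ whose other edges are all forwarding edges.
The label of $g$ is then the label of a parent of $b_i$. On any route to
$b_i$, the last non-forwarding edge before $b_i$ feeds $b_i$.

Suppose first that no coding edge feeds $b_i$. Then the last non-forwarding
edge before $b_i$ on $P_i$ is preset. By Claim~\ref{claim:routes}(ii) it is
$a_i$, so a parent of $b_i$ is labelled $x_i$.

Otherwise, let $e$ be the latest coding edge that feeds $b_i$, and let $g$
be the last non-forwarding edge before $b_i$ on $R_i(e)$. Since $g$ feeds
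$b_i$ and $g\neq e$, it is either preset or a coding edge earlier than $e$.
In both cases $g$ was labelled before $e$. Hence $f_i(e)$ equals $g$ or
follows $g$ on $R_i(e)$, and so $f_i(e)$ feeds $b_i$ too. Thus the labels
of $e$ and $f_i(e)$ both occur on parents of $b_i$, and they differ by
Step~2.
\end{pf}

The labelling is therefore an XOR code. By Claim~\ref{claim:cut} with
$F=\{b_i\}$, the label of $c_i$ is a function of $x_i$ alone. Of the three
labels, only $x_i$ is such a function. So $t_i$ recovers $x_i$, which
proves part~(i) of the theorem.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,font=\footnotesize,
  nd/.style={circle,draw,inner sep=0pt,minimum size=5mm}]
\node[nd] (s2) at (0,1.5) {$s_2$};
\node[nd] (s1) at (0,0) {$s_1$};
\node[nd] (u) at (1.3,1.5) {$u$};
\node[nd] (v) at (3.1,1.5) {$v$};
\node[nd] (w) at (3.1,0) {$w$};
\node[nd] (t1) at (4.9,1.5) {$t_1$};
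\node[nd] (t2) at (4.9,0) {$t_2$};
\draw[->,very thick] (-1.1,1.5) -- node[above]{$x_2$} node[below]{$a_2$} (s2);
\draw[->,very thick] (-1.1,0) -- node[above]{$x_1$} node[below]{$a_1$} (s1);
\draw[->] (s2) -- node[above]{$x_2$} (u);
\draw[->] (s1) -- node[right]{$x_1$} (u);
\draw[->] (s1) -- node[above]{$x_1$} (w);
\draw[->] (u) -- node[above]{$x_1+x_2$} node[below]{$e$} (v);
\draw[->] (v) -- node[above]{$x_1+x_2$} (t1);
\draw[->] (v) -- node[right]{$x_1+x_2$} (w);
\draw[->,very thick] (w) -- node[above]{$x_2$} node[below]{$b_2$} (t2);
\draw[->] (t2) -- node[right]{$x_2$} (t1);
\draw[->,very thick] (t1) -- node[above]{$x_1$} node[below]{$b_1=c_1$} (6.5,1.5);
\draw[->] (t2) -- node[above]{$x_2$} node[below]{$c_2$} (6.5,0);
\end{tikzpicture}
\caption{The labelling of a grail. Preset edges are bold.}
\label{fig:grail}
\end{figure}

Fig.~\ref{fig:grail} illustrates the rule. The only coding edge is $e$. The
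route to $b_2$ that avoids $e$ rules out $x_1$. On the route to $b_1$ that
avoids $e$, the last labelled edge before $b_1$ is the preset edge $b_2$,
which rules out $x_2$. So $e$ gets $x_1+x_2$.

\subsection{Proof of sufficiency}
Let $e$ be a blocking edge. By symmetry, we may assume that it disconnects
$(s_1,t_1)$, $(s_2,t_2)$ and $(s_2,t_1)$. Then every route to $c_1$
contains $e$, and every route to $c_2$ contains $e$ or $a_1$.

Consider a code of length $n$ that achieves $(r_1,r_2)$. By
Claim~\ref{claim:cut}, $\bx_1$ is a function of $\bY_e$, and $\bx_2$ is a
function of $(\bY_e,\bx_1)$. Hence $\bY_e\in\cA^n$ determines both messages.
This gives $|\cA|^{nr_1+nr_2}\leq|\cA|^n$, that is, $r_1+r_2\leq 1$.
Conversely, time-sharing between an $(s_1,t_1)$ path and an $(s_2,t_2)$
path achieves every nonnegative rational pair with $r_1+r_2\leq 1$. This
proves part~(ii), and with it the theorem.

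\section{Conclusion}\label{section:conclusion}
We have derived the single-edge condition for two unit-rate unicast
sessions in a directed acyclic network from one greedy labelling. The
absence of a blocking edge is used only once, to let each source reach its
own bottleneck while avoiding the other. XOR coding suffices because there
are three labels and only two terminals to rule them out.

\end{document}
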